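# On Generation by Autoregressively Trained Mesa-Optimizers: Horizon and Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-layer linear transformer trained on the autoregressive (AR) process $x_{t+1}=Wx_t$ becomes a mesa-optimizer: it estimates $W$ by one step of gradient descent on its context. Zheng et al. (2024) found the condition under which it correctly predicts the next token of a true sequence. However, a generative model has to read its own predictions, and we ask what the mesa-optimizer does then. First, under the same condition, we prove that *after a prompt of length $n$ with at least two frequencies, the trained transformer follows the true sequence for $(1+o(1))\sqrt{n/8}\,\log n$ tokens and then collapses to zero*. The collapse takes place in a window of order $\sqrt n$, along an explicit curve that does not depend on $W$. The best possible step size only doubles this horizon, whereas attending to the prompt alone raises it to at least order $n^2$. Next, for a Gaussian initial token, we show that generation either vanishes factorially or explodes doubly exponentially, and we compute the probability of each outcome. Finally, for arbitrary prompts, we prove that the mean power of every bounded generated sequence is an integer multiple of the inverse step size.

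## 1 Introduction

The mesa-optimization hypothesis explains in-context learning (ICL) by an optimizer that runs inside the forward pass of a transformer. The process $x_{t+1}=Wx_t$ is its main solvable example for AR pretraining. Von Oswald et al. [2] constructed a linear attention layer that fits $W$ by one step of gradient descent (GD). Sander et al. [3] proved this layer optimal in a structured class. Zheng et al. [1] proved that gradient flow finds it, and determined the initial distributions for which its next-token prediction is asymptotically exact.

These guarantees assume that the context contains only true tokens. During generation, each output becomes a new training example for the inner optimizer. An exact least-squares solver would ignore such an example, because its residual is zero. One GD step does not, so the model keeps retraining on its own output. We therefore ask:

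1. *For how many tokens does a trained mesa-optimizer continue the sequence in its prompt?*
2. *What does it generate in the long run?*

The first contribution, in Section 4.1, is a sharp answer to the first question under the success condition of [1]. The table gives the horizon for a prompt of length $n$ with at least two frequencies, after training on long sequences.

| Decoder | Tokens generated accurately |
|---|---|
| Trained transformer | $\sim\sqrt{n/8}\,\log n$ |
| One GD step with the best step size | $\sim\sqrt{n/2}\,\log n$ |
| $m\ge2$ GD steps | at least order $n^{m-1}$ |
| Trained transformer attending only to the prompt | at least order $n^2$ |

The first and last decoders start from the same estimate of $W$. The gap between them is caused entirely by in-context learning on generated tokens.

The second contribution, in Section 4.2, is a threshold between collapse and explosion. For a Gaussian initial token, [1] shows that the prediction is on average one fifth of the truth, which suggests that generation fades out. In high dimension, it usually explodes.

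Section 4.3 drops all assumptions on the prompt and classifies the limits of bounded generation. The success condition of [1] reappears there as a property that every bounded output must acquire.

## 2 Additional related work

### 2.1 In-context learning of dynamical systems

Cole et al. [4] prove approximation bounds and a depth separation for one-step prediction of noisy linear systems. The closest work on rollouts is by Zhou et al. [5]. For stable noisy AR processes, they show that fixed stable linear recursions, including the Bayes forecast, decay exponentially to the mean. They also show that linear attention fails no later than the Bayes forecast. Our process is noiseless, so the Bayes forecast never fails and that comparison gives no bound. We have to follow the recursion as the generated tokens change it.

### 2.2 Feedback from generated tokens

The mismatch between true and generated contexts is known as exposure bias [6, 7]. Ott [8] proposed "context collapse" as an in-context counterpart of model collapse. Luo et al. [9] report that self-generated feedback destabilizes test-time training. Xu and Fang [10] derive a Markov limit for softmax generation, assuming stationary, mixing hidden states. We know of no earlier sharp horizon or classification of limits for a trained mesa-optimizer. Our proofs adapt two classical ideas, averaging [11] and the ODE method for recursions with decreasing steps [12].

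## 3 Problem setup

**Elementary notations.** We write $^*$ for the conjugate transpose and $\|\cdot\|$ for the Euclidean or operator norm. The dimension $d$ is fixed. The symbol $\tilde O$ hides a fixed power of $\log n$, and $O_P$ denotes a bound in probability.

### 3.1 Data distribution

As in [1], $W=\operatorname{diag}(\lambda_1,\dots,\lambda_d)$ has independent entries uniform on the unit circle. The true sequence is $x_t^\circ=W^{t-1}x_1$. The $\lambda_j$ are almost surely distinct. Unless a probability is mentioned, we fix $x_1\ne0$ and any $W$ with distinct entries.

Coordinate $j$ is *active* if $x_{1j}\neq0$, and $k$ is the number of active coordinates. We allow complex $x_1$. By a unitary change of basis, the deterministic results therefore cover every unitary $W$ with simple spectrum.

### 3.2 Model details

The model is one linear causal self-attention layer on the tokens $(0,x_t,x_{t-1})$, trained on sequences of length $T$. Assumption 4.1 of [1] imposes two conditions on the real initial token:

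- Mixed moments of up to four coordinates vanish whenever one coordinate appears to the first power.
- The moments $\kappa_1=\mathbb E x_{1j}^4$, $\kappa_2=\mathbb E x_{1j}^6$ and $\kappa_3=\sum_{l\ne j}\mathbb E x_{1j}^2x_{1l}^4$ are finite and independent of $j$.

Under these conditions, gradient flow from the diagonal initialization of [1], with positive scales, converges to the predictor [1, Theorem 4.1 and Corollary 4.1]

$$\hat y_t=M_tx_t,\qquad M_t=\frac{\eta}{t-1}\sum_{i=1}^{t-1}x_{i+1}x_i^*. \tag{1}$$

The matrix $M_t$ is one GD step from zero on $\frac12\sum_{i<t}\|x_{i+1}-Mx_i\|^2$. The trained step size is

$$\eta_T=\frac{\kappa_1}{\kappa_2+\kappa_3\epsilon_T},\qquad \epsilon_T=\frac1{T-2}\sum_{t=2}^{T-1}\frac1{t-1},\qquad \epsilon_\infty=0. \tag{2}$$

We study (1) for general $\eta>0$. On a true sequence, summing geometric series gives

$$M_t=\eta W\operatorname{diag}(|x_{1j}|^2)+O(1/t), \tag{3}$$

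where the error has zero diagonal. Hence the success condition of [1] (their Assumption 4.2, read for almost every $W$) is equivalent to the following.

**Assumption 3.1 (Flat initial token).** All active coordinates have the same deterministic modulus $c$.

Only $\eta c^2$ matters, so we take $c=1$ under this assumption. Then $\eta_T\le\eta_\infty=1$. Independent random signs give an example with $k=d$. The sparse vector of [1, Example 4.1] has $k=1$.

### 3.3 Generation procedure

Given a prompt $x_1,\dots,x_n$, the model generates $x_{t+1}=M_tx_t$ for $t\ge n$. With $z_t=\sqrt\eta\,x_t$, this reads

$$z_{t+1}=M_tz_t,\qquad M_{t+1}=M_t\Big(I+\frac{z_tz_t^*-I}{t}\Big). \tag{4}$$

Until Section 4.3, the prompt is $x_1^\circ,\dots,x_n^\circ$. For $\delta\in(0,1)$, the *horizon* is

$$H_n(\delta)=\inf\{s\ge1:\|x_{n+s}-x^\circ_{n+s}\|_\infty>\delta\}.$$

For a fixed prompt, we say that generation *collapses* if $\log\|x_t\|=-t\log t+O(t)$. It *explodes* if $\log\|x_t\|=\Lambda(1+\sqrt2)^t+O(\log t)$ for some $\Lambda>0$.

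## 4 Main results

### 4.1 Trained mesa-optimizer has a sharp horizon

The collapse is governed by the equation

$$U''=\tfrac12\big(e^{2U}-1\big). \tag{5}$$

By conservation of energy, the solutions with $(U,U')\to0$ at $-\infty$ are those of the smooth equation

$$U'=\operatorname{sgn}(U)\sqrt{\tfrac12(e^{2U}-1)-U}=U+O(U^2).$$

For each real $\alpha$, exactly one of them satisfies $U_\alpha(\tau)=\alpha e^\tau+O(e^{2\tau})$ as $\tau\to-\infty$. If $\alpha>0$, it increases to $+\infty$ in finite time. If $\alpha<0$, it decreases on all of $\mathbb R$, with $U_\alpha(\tau)\sim-\tau^2/4$ as $\tau\to\infty$. Thus $\Phi=e^{U_{-1}}$ decreases from $1$ to $0$.

Allow $\eta$ to depend on $n$, and define

$$\beta_n=1-\eta\Big(1-\frac{k-1}{2(n-1)}\Big).$$

**Theorem 4.1 (Universal collapse profile, proof in Section 5).** *Suppose that Assumption 3.1 holds, $\liminf n\beta_n>0$, and $\sqrt n\,\beta_n\to0$. Let*

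$$s_n=\sqrt{\frac n8}\,\log\frac{8}{n\beta_n^2}.$$

*Then, as $n\to\infty$,*

$$\sup_{s\ge0}\Big\|x_{n+s}-\Phi\Big(\frac{s-s_n}{\sqrt{n/2}}\Big)x^\circ_{n+s}\Big\|\to0 .$$

*In particular, $H_n(\delta)=s_n+\sqrt{n/2}\,\big(\Phi^{-1}(1-\delta)+o(1)\big)$. Moreover, generation collapses for all large $n$.*

For the trained step size with $T\ge n$, (2) gives $\frac{k-1}{2(n-1)}\le\beta_n\le O(\log n/n)$. This yields the following.

**Corollary 4.1 (Horizon of the trained transformer).** *Under Assumption 3.1, let $k\ge2$ and $\eta=\eta_T$ with $n\le T\le\infty$. For every $\delta\in(0,1)$,*

$$H_n(\delta)=(1+o(1))\sqrt{n/8}\,\log n.$$

So the times to reach 1% error and 99% error agree to leading order. If $k=1$ and $\eta=1$, generation is exact forever. The example used in [1] to illustrate success is therefore the only kind of flat prompt that the trained model can continue indefinitely.

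The matrix $W$ disappears from the answer for a simple reason. Frequency $l$ changes the gain of frequency $j$ by $\frac{\eta}{t-1}\sum_{i=1}^{t-1}q^i$, where $q=\lambda_l/\lambda_j$. The non-oscillating part of the sum is $q/(1-q)$, whose real part is $-\frac12$ for every $q\ne1$ on the circle. Each additional frequency thus causes the same small shrinkage, which generation amplifies. Averaged over $W$, the shrinkage is cancelled by rare, nearly equal eigenvalues, and training does not correct it.

One could instead tune $\eta$ on rollouts. This gains exactly a factor of two.

**Theorem 4.2 (Best horizon over all step sizes, proof in Appendix A.4).** *Under Assumption 3.1, let $k\ge2$, let $W$ be random, and fix $\delta\in(0,1)$. For every deterministic sequence of positive step sizes,*

$$H_n(\delta)\le\sqrt{n/2}\,\log n+O_P(\sqrt n).$$

*Equality holds for $\eta=\big(1-\frac{k-1}{2(n-1)}\big)^{-1}$.*

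Larger gains come from weakening the feedback.

**Proposition 4.1 (Two remedies, proof in Appendix A.5).** *Under Assumption 3.1, let $\eta=1$ and fix $m\ge2$. There is a constant $B$ such that, for large $n$:*

*(a) If the model keeps using $M_n$, its error after $s\le n^2$ tokens is at most $B(1/n+s/n^2)$.*

*(b) If it predicts with $m$ GD steps on the whole context, starting from zero with step $1/(t-1)$, its error is at most $1/n$ for the first $n^{m-1}/B$ generated tokens.*

### 4.2 Collapse and explosion of the mesa-optimizer

Without flatness, the largest coordinate decides the outcome.

**Theorem 4.3 (Threshold, proof in Appendix A.6).** *Fix $\eta$ and let $\rho=\eta\max_j|x_{1j}|^2$. If $\rho<1$, generation collapses for all large $n$. If $\rho>1$ and the maximum is attained only once, generation explodes for all large $n$.*

For a Gaussian initial token, $(\kappa_1,\kappa_2,\kappa_3)=(3\sigma^4,15\sigma^6,3(d-1)\sigma^6)$, and the excluded cases have probability zero.

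**Corollary 4.2 (Gaussian initial token).** *Let $x_1\sim\mathcal N(0,\sigma^2I_d)$ and $\eta=\eta_T$ with $T$ fixed. Put $\theta_T=5+(d-1)\epsilon_T$. As $n\to\infty$,*

$$\mathbb P(\text{collapse})\to\operatorname{erf}\big(\sqrt{\theta_T/2}\big)^d,\qquad \mathbb P(\text{explosion})\to1-\operatorname{erf}\big(\sqrt{\theta_T/2}\big)^d .$$

For $T=\infty$, the explosion probability is approximately $1-0.9747^d$. This is 12% for $d=5$ and 92% for $d=100$.

### 4.3 Go beyond AR prompts

Now let the prompt be any $n\ge2$ vectors in $\mathbb C^d$. Put $C_t=\frac{\eta}{t-1}\sum_{i<t}x_ix_i^*$.

**Theorem 4.4 (Bounded generation has quantized power, proof in Appendix A.7).** *If the generated sequence is bounded, there is an integer $r\in\{0,\dots,d\}$ such that*

$$\frac1t\sum_{i\le t}\|x_i\|^2\to\frac r\eta .$$

*Every limit point of $(M_t,C_t)$ has the form $(V,P)$, where $P$ is an orthogonal projection of rank $r$ and $VV^*=V^*V=P$. Every value of $r$ occurs for some prompt. Furthermore:*

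*(a) If $r=0$, then $\|x_t\|\le B^t/t!$ for some $B$.*

*(b) If $r\ge1$, then for each $\varepsilon\in(0,1)$ and all large $t$, the prompt $(1-\varepsilon)(x_1,\dots,x_t)$ generates a sequence tending to zero.*

Thus the model can sustain only sequences that are asymptotically unitary and flat. By (b), none of them is robust to a small change of scale.

## 5 Proof skeleton

We reduce Theorem 4.1 to three lemmas. Inactive coordinates remain zero, so we delete them whenever the prompt is an AR sequence. Set

$$h=\sqrt{2/n},\qquad q_{jl}=\lambda_l/\lambda_j,\qquad \chi_{n,j}=\sum_{l\ne j}\frac{\operatorname{Re}q_{jl}^{\,n-1}}{|1-q_{jl}|^2}.$$

The first two lemmas use Assumption 3.1. In them, $W$ may depend on $n$, provided its eigenvalues stay a fixed distance apart.

The main step removes the oscillating interactions between frequencies. What remains in each coordinate is Euler's scheme for (5).

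**Lemma 5.1 (Reduction to a planar system, proof in Appendix A.1).** *Suppose $\beta_n=O(h)$. There are sequences $u_{t,j},p_{t,j}$ with initial values*

$$p_{n,j}=-\beta_n/h,\qquad u_{n,j}=\tfrac12\log\eta+\chi_{n,j}/n+O(h^3), \tag{6}$$

*and the following property. Let $X_t=h^2+\max_{n\le i\le t}\max_j(|u_{i,j}|+|p_{i,j}|)$, and fix $K$. For large $n$, uniformly over $n\le t\le n+\sqrt n\log^2n$ with $X_t\le K$,*

$$u_{t+1,j}=u_{t,j}+hp_{t,j}+\tilde O(h^2X_t),\qquad p_{t+1,j}=p_{t,j}+\tfrac h2\big(e^{2u_{t,j}}-1\big), \tag{7}$$

$$x_{t,j}=\big(e^{u_{t,j}}+\tilde O(h)\big)x^\circ_{t,j},\qquad \|M_t\|=1+h\max_jp_{t,j}+\tilde O(h^2). \tag{8}$$

Correct generation corresponds to the saddle $u=p=0$, whose unstable coordinate is $u+p$. The error in (7) is proportional to $X_t$, which lets us follow the orbit through its long stay near the saddle.

**Lemma 5.2 (Escape from the saddle, proof in Appendix A.2).** *Let $\zeta_{n,j}=u_{n,j}+p_{n,j}$ and $\zeta_n=\max_j|\zeta_{n,j}|$. Suppose $\beta_n=o(h)$, $\liminf n\zeta_n>0$, and $\zeta_{n,j}/\zeta_n\to\alpha_j$. Put $\tau_t=h(t-n)+\log(\zeta_n/2)$. If every $U_{\alpha_j}$ exists on $(-\infty,\bar\tau]$, then*

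$$(u_{t,j},p_{t,j})=\big(U_{\alpha_j}(\tau_t),U'_{\alpha_j}(\tau_t)\big)+o(1)$$

*uniformly over $t\ge n$ with $\tau_t\le\bar\tau$.*

The last lemma holds for every prompt and controls all later times.

**Lemma 5.3 (Collapse criterion, proof in Appendix A.3).** *Suppose that one of the following holds at some $t_0\ge n$:*

*(a) $\|M_{t_0}\|<1$ and $\|z_{t_0}\|\le1$;*

*(b) $\|M_{t_0}\|\exp\big(\frac{\|z_{t_0}\|^2}{t_0(1-\varrho^2)}\big)\le\varrho$ for some $\varrho\in(0,1)$.*

*Then $\|z_t\|$ is nonincreasing after $t_0$, and $\|z_t\|\le B^t/t!$ for some $B$. If also $M_n$ is invertible and $z_n\ne0$, generation collapses.*

**Proof of Theorem 4.1.** The hypotheses and (6) give $u_{n,j}=O(\beta_n)$, so $\zeta_{n,j}=-(1+O(h))\beta_n/h$. Lemma 5.2 applies with every $\alpha_j=-1$ and $\tau_{n+s}=h(s-s_n)+o(1)$.

Given $\varepsilon\in(0,1)$, choose $\bar\tau$ with $\sqrt k\,\Phi(\bar\tau)<\varepsilon$. Lemma 5.2 and (8) give the claimed approximation while $\tau_t\le\bar\tau$. At the last such time, $\|z_t\|<\varepsilon$ and

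$$\|M_t\|=1+hU_{-1}'(\bar\tau)+o(h)<1.$$

By Lemma 5.3(a) and the monotonicity of $\Phi$, both vectors in the theorem have norm at most $\varepsilon+o(1)$ afterwards. Since $\varepsilon$ is arbitrary, the supremum tends to zero. Finally, $M_n$ is invertible by (3), so generation collapses. ∎

## 6 Conclusion and Discussion

A mesa-optimizer can predict the next token with vanishing error and still be an unstable generator. For one GD step, the instability has time scale $\sqrt{n/2}$. It is seeded by a bias that depends on the number of frequencies and not on their values.

**Limitations.** The results concern one linear attention layer, noiseless decoding and fixed dimension, and we report no simulations. Theorem 4.2 optimizes the step size, not all attention weights. Proposition 4.1(b) analyzes an algorithm without claiming that training finds it. We do not know whether the prompts with $r\ge1$ in Theorem 4.4 always form a null set.

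## Appendix A: Proofs

### A.1 Proof of Lemma 5.1

**Step one: pass to a rotating frame.** Note that $\eta=1+O(h)$. Put $w_{t,j}=z_{t,j}/x^\circ_{t,j}$, so $w_{t,j}=\sqrt\eta$ for $t\le n$. Define

$$D_t=\|w_{t+1}-w_t\|_\infty,\qquad F_t^{jl}=\sum_{i=1}^{t-1}q_{jl}^{\,t-i}w_{i+1,j}\bar w_{i,l}.$$

Then $|(M_t)_{jl}|=|F^{jl}_t|/(t-1)$, and $w_{t+1,j}=\frac1{t-1}\sum_lF_t^{jl}w_{t,l}$ for $t\ge n$. For $l\ne j$, let

$$Q_{jl}=\frac{q_{jl}}{1-q_{jl}},\qquad G_t^{jl}=F_t^{jl}-Q_{jl}w_{t,j}\bar w_{t,l}.$$

The recursion becomes

$$w_{t+1,j}=\gamma_{t,j}w_{t,j}+\frac1{t-1}\sum_{l\ne j}G_t^{jl}w_{t,l},\qquad \gamma_{t,j}=\frac{F_t^{jj}+\sum_{l\ne j}Q_{jl}|w_{t,l}|^2}{t-1}. \tag{9}$$

Define

$$v_{t,j}=w_{t,j}+\frac1{t-1}\sum_{l\ne j}\frac{G_t^{jl}w_{t,l}}{1-q_{jl}},\qquad u_{t,j}=\log|v_{t,j}|,$$

and define $p_{t,j}$ by its initial value in (6) and its recursion in (7).

We drop the indices $j,l$ from $q,Q,F,G$ when they are clear. Since $G_n=-\eta Qq^{n-1}$ and $-q/(1-q)^2=|1-q|^{-2}$,

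$$v_{n,j}=\sqrt\eta\Big(1+\frac{\eta}{n-1}\sum_{l\ne j}\frac{q_{jl}^{\,n-1}}{|1-q_{jl}|^2}\Big).$$

This proves (6). Also, $\operatorname{Re}Q=-\frac12$ gives $\operatorname{Re}\gamma_{n,j}=1-\beta_n$.

**Step two: cancel the oscillations.** Let $t$ be in the range of the lemma. Assume inductively that

$$\|w_i\|_\infty\le2e^K,\qquad D_i\le h\log n\qquad(n\le i<t). \tag{10}$$

Then $w_t$ is bounded and $\sum_{n\le i<t}D_i=\tilde O(1)$. From $F_{i+1}=q(F_i+w_{i+1,j}\bar w_{i,l})$ and $q+qQ=Q$, we obtain

$$G_{i+1}=qG_i+O(D_i).$$

Hence $G_i=\tilde O(1)$ and $v_i-w_i=\tilde O(h^2)$ for $n\le i\le t$. Since $\|v_t\|_\infty\le e^K$, the first bound in (10) extends to $i=t$.

For any fixed polynomial $g$ in $w,\bar w$, the recursion for $G$ also gives

$$(1-q)G_ig(w_i)=G_ig(w_i)-G_{i+1}g(w_{i+1})+\tilde O(D_i). \tag{11}$$

Therefore $\sum_{i=n}^{t-1}G_ig(w_i)=\tilde O(1)$. Expand $|v_{i,j}|^2$, take $g(w)=w_l\bar w_j$, and use $1/(i-1)=1/n+\tilde O(h^3)$. This yields

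$$\sum_{i=n}^{t-1}\big(|v_{i,j}|^2-|w_{i,j}|^2\big)=\tilde O(h^2). \tag{12}$$

**Step three: estimate the gain.** The off-diagonal $F_i^{jl}$ are $\tilde O(1)$, so

$$\operatorname{Im}F^{jj}_{i+1}=\Big(1+\frac{|w_{i,j}|^2}{i-1}\Big)\operatorname{Im}F_i^{jj}+\tilde O(h^2).$$

Starting from $\operatorname{Im}F_n^{jj}=0$, we get $\operatorname{Im}F_t^{jj}=\tilde O(h)$. Thus $\operatorname{Im}\gamma_{t,j}=O(h^2)$.

For the real part, sum the identity

$$2\operatorname{Re}(w_{i+1,j}\bar w_{i,j})=|w_{i+1,j}|^2+|w_{i,j}|^2-|w_{i+1,j}-w_{i,j}|^2$$

over $n\le i<t$. Using (12), $h^2\le X_t$, and $|w_{t,l}|^2-|w_{n,l}|^2=\tilde O(X_t)$ for every $l$, we find

$$(t-1)(\operatorname{Re}\gamma_{t,j}-1)=-(n-1)\beta_n+\sum_{i=n}^{t-1}\big(e^{2u_{i,j}}-1\big)+\tilde O(X_t)+O\Big(\sum_{i=n}^{t-1}D_i^2\Big).$$

The first two terms on the right add up to $nhp_{t,j}+\beta_n$, and $|\beta_n|\le hX_t$. Since $n/(t-1)=1+\tilde O(h)$,

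$$\operatorname{Re}\gamma_{t,j}-1=hp_{t,j}+\tilde O(h^2X_t)+O\Big(h^2\sum_{i=n}^{t-1}D_i^2\Big). \tag{13}$$

By (10), the last sum is $\tilde O(h)$. Together with (9), this gives

$$\gamma_{t,j}=1+hp_{t,j}+\tilde O(h^2),\qquad D_t=O(hX_t)+\tilde O(h^2). \tag{14}$$

So $D_t\le h\log n$ for large $n$, which closes the induction.

Now (14) holds throughout the range. Since $h^2\le X_t\le K$, both $D_t^2$ and $|\gamma_{t,j}-1|^2$ are $\tilde O(h^2X_t)$. The last term of (13) is therefore absorbed in $\tilde O(h^2X_t)$.

**Step four: conclude.** Combine (9) with (11) at $i=t$, taking $g(w)=w_l$. The oscillating sums cancel, leaving

$$v_{t+1,j}=v_{t,j}+(\gamma_{t,j}-1)w_{t,j}+\tilde O(h^2D_t+h^4)=\gamma_{t,j}v_{t,j}+\tilde O(h^2X_t).$$

As $|v_{t,j}|\ge e^{-K}$, it follows that

$$\log(v_{t+1,j}/v_{t,j})=\gamma_{t,j}-1+\tilde O(h^2X_t).$$

The real part and (13) give (7). The imaginary part is $\tilde O(h^2)$, so $\arg v_{t,j}=\tilde O(h)$. This proves the first formula in (8). The second follows from $|(M_t)_{jj}|=|\gamma_{t,j}|+O(h^2)$, because the other entries of $M_t$ are $\tilde O(h^2)$. ∎

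### A.2 Proof of Lemma 5.2

By (6), $u_{n,j}=O(h|p_{n,j}|+h^2)$. Hence $\zeta_n\to0$ and $X_n=O(\zeta_n+h^2)=O(\zeta_n)$. The times in question satisfy $t-n=O(\sqrt n\log n)$, and for them

$$Z_t:=\tfrac12\zeta_n(1+h)^{t-n}=(1+o(1))e^{\tau_t}.$$

Fix $j$ and put $\xi^\pm_t=u_{t,j}\pm p_{t,j}$. While $X_t\le\frac12$, (7) gives

$$\xi^\pm_{t+1}=(1\pm h)\xi_t^\pm+hE_t^\pm,\qquad |E^\pm_t|\le2X_t^2+\tilde O(hX_t).$$

We claim that $X_t\le3Z_t+X_n$ as long as $Z_t\le1/40$. Suppose this holds before time $t$. Then $|E_i^\pm|\le36Z_i^2+O(\zeta_n^2)+\tilde O(hZ_i)$ for $i<t$. Since $h\sum_{i=n}^{t-1}Z_i\le Z_t$ and $h\sum_{i\ge n}\zeta_n^2/Z_i=O(\zeta_n)$,

$$\big|\xi_t^\pm-(1\pm h)^{t-n}\xi_n^\pm\big|\le hZ_t\sum_{i=n}^{t-1}\frac{|E_i^\pm|}{Z_i}\le36Z_t^2+o(1)Z_t\le Z_t .$$

As $|u|+|p|=\max|\xi^\pm|$, the claim follows by induction. The same estimate shows that, in this range,

$$|u_{t,j}-\alpha_jZ_t|,\ \ |p_{t,j}-\alpha_jZ_t|\ \le\ 36Z_t^2+o(1). \tag{15}$$

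Interpolate $(u_{t,j},p_{t,j})$ linearly in $\tau_t$. By (7) and Arzelà–Ascoli, every subsequence has a further subsequence that converges locally uniformly on $(-\infty,-4]$ to a solution $(U,U')$ of (5). By (15), this solution is $U_{\alpha_j}$, and the convergence is uniform down to $t=n$.

On $[-4,\bar\tau]$, (7) is Euler's scheme with local error $\tilde O(h^2)$. Take $K$ larger than the maximum of $|U_{\alpha_j}|+|U'_{\alpha_j}|$ over $j$ and $\tau\le\bar\tau$. The discrete Gronwall inequality then gives uniform convergence on this interval and keeps $X_t\le K$. ∎

### A.3 Proof of Lemma 5.3

By (4),

$$\|M_{t+1}\|\le\|M_t\|\,\frac{t-1+\|z_t\|^2}{t}.$$

In case (a), both $\|M_t\|$ and $\|z_t\|$ are nonincreasing by induction. In case (b), suppose $\|M_i\|\le\varrho$ for $t_0\le i<t$. Then $\sum_{i=t_0}^{t-1}\|z_i\|^2\le\|z_{t_0}\|^2/(1-\varrho^2)$, so $\|M_t\|\le\varrho$ as well.

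In either case $z_t$ decays geometrically. Hence $S_t=(t-1)M_t=\sum_{i<t}z_{i+1}z_i^*$ converges, and $z_{t+1}=S_tz_t/(t-1)$ gives the upper bound.

Since $S_{t+1}=S_t\big(I+z_tz_t^*/(t-1)\big)$, the sequence $|\det S_t|$ is nondecreasing. If $S_n$ is invertible, the inverses $S_t^{-1}$ are therefore bounded. Then $\|z_{t+1}\|\asymp\|z_t\|/t$, which gives the stated rate. ∎

### A.4 Proof of Theorem 4.2

**Step one: no step size cancels $\chi_{n,1}$.** By comparing Fourier coefficients, $(\lambda_j,\lambda_j^{n-1})_{j\le k}$ converges in law to a family $(\lambda_j,\nu_j)_{j\le k}$ of independent uniform phases. Hence $\chi_{n,1}$ converges in law to

$$\sum_{l\ge2}\frac{\operatorname{Re}(\nu_l/\nu_1)}{|1-q_{1l}|^2}.$$

Conditioning on everything except $\nu_2$ shows that this limit has no atoms. The distribution functions therefore converge uniformly.

Let $y_n=n(\beta_n/h-\frac12\log\eta)$, which is deterministic. Let $\mathcal G_n(b)$ be the set of $W$ whose eigenvalue gaps are at least $b$ and for which $|\chi_{n,1}-y_n|\ge b$. Then

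$$\lim_{b\downarrow0}\ \liminf_n\mathbb P\big(W\in\mathcal G_n(b)\big)=1.$$

It thus suffices to prove the bounds, with $O(\sqrt n)$ in place of $O_P(\sqrt n)$, along any sequence $W_n\in\mathcal G_n(b)$ with $b$ fixed. Passing to a subsequence, we may assume $\beta_n/h\to\ell\in[-\infty,\infty]$.

**Step two: treat the three regimes.**

1. Suppose $\ell=0$. By (6), $n\zeta_{n,1}=\chi_{n,1}-y_n+o(1)$, so $\liminf n\zeta_n\ge b$. Along a further subsequence, Lemma 5.2 applies with $\max_j|\alpha_j|=1$. The function $\max_j|e^{U_{\alpha_j}}-1|$ tends to zero at $-\infty$ and exceeds $\delta$ at a finite time before any blow-up. By (8),
$$H_n(\delta)=h^{-1}\log(1/\zeta_n)+O(1/h)\le h^{-1}\log n+O(1/h).$$
If $\beta_n=0$, then also $\zeta_n=O(1/n)$, so equality holds.

2. Suppose $0<|\ell|<\infty$. In the time $h(t-n)$, the scheme (7) converges to the solution of (5) with $U(0)=0$ and $U'(0)=-\ell$. This solution is monotone with $|U'|\ge|\ell|$. Hence $H_n(\delta)=O(1/h)$.

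3. Suppose $|\ell|=\infty$, so that $|\log\eta|/h\to\infty$. Let $s=\lceil(h|\log\eta|)^{-1/2}\rceil$. Then $sh\to0$ and $s|\log\eta|\to\infty$. If $H_n(\delta)>s$, the first $n+s$ tokens are bounded, so $M_t/\eta=W+O(s/n)$ for $n\le t\le n+s$. It follows that
$$x_{n+s}=\eta^s\big(x^\circ_{n+s}+O(s^2/n)\big).$$
Since $s^2/n\to0$ and $|\log\eta^s|\to\infty$, the error exceeds $\delta$, a contradiction. Hence $H_n(\delta)\le s=o(1/h)$. ∎

### A.5 Proof of Proposition 4.1

(a) By (3), $M_n-W$ is $O(1/n)$ and has zero diagonal. The eigenvalues of $W$ are simple, and their first-order perturbations vanish. So $M_n$ has eigenvalues $\lambda_j+O(n^{-2})$ and an eigenvector matrix $I+O(1/n)$. This gives $\|M_n^s-W^s\|=O(1/n+s/n^2)$ for $s\le n^2$.

(b) Define $M_t$ and $C_t$ as before, using the sequence produced by this decoder. Let $V_t=M_tC_t^{-1}$ be the least-squares estimate, so $V_n=W$. The $m$-step predictor is

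$$x_{t+1}=V_t\big(I-(I-C_t)^m\big)x_t.$$

The identity $tM_{t+1}=V_t(tC_{t+1}-x_tx_t^*)+x_{t+1}x_t^*$ then gives

$$V_{t+1}-V_t=-\tfrac1tV_t(I-C_t)^mx_tx_t^*C_{t+1}^{-1}.$$

Put $\varepsilon_i=B(i-n)n^{-m}$. Suppose that $\|x_i-x_i^\circ\|\le\varepsilon_i$ for $n\le i\le t$, and that $\varepsilon_t\le1/n$. With constants independent of $B$, we have $\|I-C_i\|=O(1/i+\varepsilon_i)$ in this range. In particular, $C_i^{-1}$ and $V_i$ are bounded, and

$$\|V_t-W\|=O\Big(\sum_{i=n}^{t-1}\frac{i^{-m}+\varepsilon_i^m}{i}\Big)=O(n^{-m}+\varepsilon_t^m)=O(n^{-m}).$$

Thus $\|x_{t+1}-Wx_t\|\le B_0n^{-m}$, where $B_0$ does not depend on $B$. Since $W$ is unitary, any $B\ge B_0$ closes the induction. ∎

### A.6 Proof of Theorem 4.3

By (3), $M_n$ converges to $A=\eta W\operatorname{diag}(|x_{1j}|^2)$. This matrix has norm $\rho$ and is invertible on the active coordinates. If $\rho<1$, Lemma 5.3(b) applies at $t_0=n$ for large $n$, with any $\varrho\in(\rho,1)$.

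Now let $\rho>1$. Define

$$\hat z_t=\frac{z_t}{\|z_t\|},\qquad g_t=\frac{\|z_{t+1}\|}{\|z_t\|},\qquad R_t=M_t(I-\hat z_t\hat z_t^*),\qquad b_t=\frac{\|R_t\|}{g_t}.$$

Let $\omega_t=(1-|\hat z_t^*\hat z_{t+1}|^2)^{1/2}$. By (4),

$$M_{t+1}=g_t'\,\hat z_{t+1}\hat z_t^*+\tfrac{t-1}{t}R_t,\qquad g_t'=g_t\,\frac{t-1+\|z_t\|^2}{t}.$$

Suppose $\|z_t\|\ge1$, $b_t\le1$ and $\omega_t\le\frac14$. Then $g_t'\ge g_t$ and $\|R_t\hat z_{t+1}\|\le b_t\omega_tg_t'$. Applying $M_{t+1}$ to $\hat z_{t+1}$ and to its orthogonal complement gives

$$\Big|\frac{g_{t+1}}{g_t'}-1\Big|\le2\omega_t,\qquad \omega_{t+1}\le\frac{b_t\omega_t}{1-2\omega_t},\qquad b_{t+1}\le\frac{b_t+\omega_t}{1-2\omega_t}\le b_t+6\omega_t. \tag{16}$$

Fix $0<b<1<g$. Suppose that at some time $t_0$ we have $\|z_{t_0}\|\ge1$, $b_{t_0}\le b$, $g_{t_0}\ge g$ and $\omega_{t_0}\le\omega$. If $\omega$ is small enough in terms of $b$ and $g$, induction with (16) gives, for all $t\ge t_0$,

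$$b_t\le\frac{1+b}2,\qquad g_t\ge\frac{1+g}2,\qquad \omega_t\le\omega\Big(\frac{3+b}4\Big)^{t-t_0}.$$

Indeed, the total increase of $b_t$ and the total decrease of $\log g_t$ are $O(\sum_t\omega_t)=O(\omega)$.

Such a time exists. For fixed $s$ and $n\to\infty$, we have $M_{n+s}=A+O(1/n)$ and $z_{n+s}=A^sz_n+O(1/n)$. Let $\rho_2<\rho$ be the second largest modulus of a diagonal entry of $A$, or zero if $k=1$. Letting $n\to\infty$ and then $s\to\infty$ gives

$$(g_{n+s},b_{n+s},\omega_{n+s})\to(\rho,\rho_2/\rho,0),\qquad \|z_{n+s}\|\to\infty.$$

So we may take $g\in(1,\rho)$, $b\in(\rho_2/\rho,1)$, and $t_0=n+s$ for a large fixed $s$.

Consequently $L_t=\log\|z_t\|$ grows at least linearly. The first inequality in (16) then gives

$$L_{t+2}=2L_{t+1}+L_t+O(\log t).$$

The characteristic roots are $1\pm\sqrt2$, so $L_t=\Lambda(1+\sqrt2)^t+O(\log t)$. Linear growth forces $\Lambda>0$. ∎

### A.7 Proof of Theorem 4.4

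**Step one: construct limit paths.** The matrices $M_t,C_t$ are bounded, and $C_{t+1}=C_t+(z_tz_t^*-C_t)/t$. Give step $t$ a time interval of length $1/t$. On that interval, interpolate $M$ and $C$ linearly and put $\Gamma=z_tz_t^*$.

Every sequence of time shifts tending to infinity has a subsequence along which $M,C$ converge locally uniformly and $\Gamma$ converges weak-$*$. The resulting *limit path* is bounded and defined on $\mathbb R$, with $M,C$ Lipschitz. Almost everywhere, it satisfies

$$\dot M=M(\Gamma-I),\qquad \dot C=\Gamma-C,\qquad M\Gamma M^*=\Gamma\succeq0. \tag{17}$$

The last equation holds because $M_tz_t=z_{t+1}$, and summation by parts gives

$$\sum_{t=t_1}^{t_2}\frac{z_{t+1}z_{t+1}^*-z_tz_t^*}{t}=O(1/t_1).$$

By polar decomposition, it implies $M\Gamma^{1/2}=\Gamma^{1/2}Y$ for a unitary $Y$. So the range of $\Gamma$ is spanned by eigenvectors of $M$ whose eigenvalues have modulus one.

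**Step two: follow the eigenvalues.** For $f$ holomorphic near the spectrum,

$$\frac{d}{d\tau}\operatorname{tr}f(M)=\operatorname{tr}\big(f'(M)M(\Gamma-I)\big). \tag{18}$$

Let $\mu$ be an eigenvalue of $M(\tau_0)$ off the unit circle. Take $f(\xi)=\xi^m$ on a small disc around $\mu$, and $f=0$ near the other eigenvalues. Then $f'(M)M\Gamma=0$, so the right side of (18) is $-m\operatorname{tr}f(M)$. Power sums determine eigenvalues, so near $\tau_0$ all eigenvalues in the disc equal $\mu e^{-(\tau-\tau_0)}$.

If $|\mu|>1$, continuing this formula backwards contradicts boundedness. Hence the spectrum lies in the closed unit disc.

Let $N(M)$ be the sum of the moduli of the eigenvalues. If $M(\tau_0)$ has an eigenvalue with modulus in $(0,1)$, it follows that

$$N(M(\tau))<N(M(\tau_0))\quad\text{for all $\tau>\tau_0$ close to }\tau_0. \tag{19}$$

In particular, (19) holds whenever $N(M(\tau_0))$ is not an integer.

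**Step three: show that $N(M_t)$ converges.** Otherwise, along the interpolation, $N$ crosses some interval $[a,a']$ upwards infinitely often, with $a\notin\mathbb Z$. Shift time to the last visit to $a$ in each crossing. By uniform continuity, $N\ge a$ for a fixed positive time afterwards. A limit path of these shifts contradicts (19).

Thus $N$ has the same constant value on all limit paths. By (19), this value is an integer $r$. Each $M(\tau)$ has $r$ eigenvalues on the unit circle, and the others are zero.

**Step four: identify the limit.** In (18), take $f$ to be a branch of the logarithm near each nonzero eigenvalue, and $f=0$ near zero. Real parts give $\operatorname{tr}\Gamma=r$.

By (17), $P=MM^*$ satisfies $\dot P=2(\Gamma-P)$. Its trace is a bounded solution on $\mathbb R$ of $\dot y=2(r-y)$, so it equals $r$. Thus the squared Frobenius norm of $M$ equals the sum of the squared moduli of its eigenvalues. By Schur triangularization, $M$ is normal.

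It follows that $P=MM^*=M^*M$ is an orthogonal projection of rank $r$, and $\Gamma=P\Gamma P$. Differentiating $P^2=P$ gives $P\dot PP=0$, so $\Gamma=P$ and $P$ is constant. The only bounded solution of $\dot C=P-C$ on $\mathbb R$ is $C=P$.

Every limit point of $(M_t,C_t)$ lies on a limit path, so it has the stated form. Taking traces gives the limit of the mean power.

**Step five: prove the remaining claims.** If $r=0$, then $M_t\to0$ and $z_t\to0$, so Lemma 5.3(a) gives (a). If $r\ge1$, then $\|M_t\|\to1$. Scaling the first $t$ tokens by $1-\varepsilon$ multiplies $M_t$ by $(1-\varepsilon)^2$. Lemma 5.3(b) with $\varrho=1-\varepsilon$ gives (b).

The zero prompt realizes $r=0$. For $r\ge1$, take orthonormal vectors $e_1,\dots,e_r$, with indices modulo $r$. Let $n=3r+1$ and $c_j=n+j-2$, and use the prompt

$$(z_1,\dots,z_n)=(e_1,c_1e_2,0,\ e_2,c_2e_3,0,\ \dots,\ e_r,c_re_1,0,\ \sqrt r\,e_1).$$

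Then $(n-1)M_n=\sum_jc_je_{j+1}e_j^*$. By induction, the coefficient used at time $t$ equals $t-1$: each use increases it by $r$, and it is next used $r$ steps later. Hence $z_{n+s}=\sqrt r\,e_{1+s}$ for all $s\ge0$, which realizes $r$. ∎
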